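# Resilient design of high-rise water networks without layout enumeration: approximation schemes with small flow and pressure tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a cheapest tree-shaped water supply for a building with $N$ pressure zones that survives any $K$ pump failures is strongly NP-hard. The exact method of Altherr, Leise, Pfetsch and Schmitt may solve a mixed-integer nonlinear program for each of the $N!$ layouts. We show that, for fixed $K$, small tolerances make this enumeration unnecessary. Suppose that pipe lengths are height differences, pipe costs are proportional to length, and demands and required heads have quasi-polynomially bounded ratios. If flows and heads may deviate by a fixed factor $1+\varepsilon$, then a design that costs no more than the optimum can be found in quasi-polynomial time. The pump catalog and its nonconvex characteristics are part of the input. The time is polynomial if the number of pipes per floor is bounded. Without such a bound, dropping either tolerance makes the task NP-hard. With the head tolerance alone, we obtain subexponential time for equal demands under the same assumptions, and time $3^N$ times a polynomial for arbitrary demands, lengths and costs.

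**Keywords** Water supply · Network design · Resilience · Dynamic programming · Approximation scheme · Pump system

## 1 Introduction

The upper floors of a tall building can only be supplied by pumping. Spreading the pumps over the building saves energy, but it couples all design decisions. The layout fixes the volume flows, the flows fix what each pump can deliver, and the pumps below a zone decide whether it is still supplied after a failure.

Altherr et al. (2019) optimize layout, pipe diameters, pump placement and pump speeds together, subject to resilience against $K$ pump failures. They prove that the problem is strongly NP-hard and solve it by branch-and-bound. For $N$ pressure zones, their method solves up to $N!$ mixed-integer nonlinear programs (MINLPs). In their experiments without failures, no layout was pruned.

Our main contribution is a quasi-polynomial scheme for this model (Theorem 1). It applies to *vertical* instances, in which pipe lengths are height differences and pipe costs are proportional to length. The test instances and both hardness reductions of Altherr et al. are of this kind. The scheme returns a design that costs at most the optimum when flows and heads may deviate by a factor $1+\varepsilon$. Its running time is
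$$2^{(\log(n\rho)/\varepsilon)^{O(K+1)}},$$
where $n$ measures the size of the building and the catalogs, and $\rho$ is the spread of the demands and the required heads, which are assumed positive. This is quasi-polynomial for fixed $K$ and $\varepsilon$ and quasi-polynomial $\rho$. For fixed $K$ and a bounded number of pipes per floor, the time is polynomial in the input size and $1/\varepsilon$. A variant satisfies all constraints exactly and is at least as cheap as every design with a safety margin $\varepsilon$ (Corollary 1).

The second contribution keeps all flows exact and relaxes only the heads (Theorem 2). For fixed $K$, the running time is then $3^N$ times a polynomial, even for instances that are not vertical. For vertical instances with equal demands it is $2^{N^{3/4}(\log(n\rho)/\varepsilon)^{O(K+1)}}$. For fixed-speed pumps and integral heads, we compute an exact optimum in time $3^N$ times a pseudo-polynomial factor.

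Third, we show that under standard complexity assumptions the main result needs both tolerances and does not extend to arbitrary pipe costs.

Earlier work is discussed in Sect. 2. Section 3 gives the model and the lower bounds, and Sect. 4 develops the rounding of heads. The main theorem is proved in Sect. 5. Section 6 treats exact flows, and Sect. 7 closes with open questions.

## 2 Related work

*Water supply of high-rise buildings* The model is due to Altherr et al. (2019). We use their characterization of resilience, their recursion for worst-case failures and their two hardness reductions. Evaluating a pump over an interval of flows also goes back to their relaxation. Pfetsch and Schmitt (2020) exploit partial convexity of the pump characteristics. Müller et al. (2021) include several load scenarios and validate the models experimentally. Pfetsch and Schmitt (2023) give a nested branch-and-cut method for general resilient systems. We know of no earlier approximation scheme or single-exponential time bound for the joint design problem.

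*Approximation schemes for capacitated networks* Relaxing constraints in order to match the optimal value is the dual approximation of Hochbaum and Shmoys (1987). Nematollahi and Vaz (2026) use such augmentation for buy-at-bulk facility location on trees. Dynamic programs that count routes of each rounded size appear in the quasi-polynomial vehicle routing schemes of Das and Mathieu (2015) and Jayaprakash and Salavatipour (2023). The bicriteria scheme in the latter paper is closest to our counting step. Lampis (2014) studies geometric rounding of sums along a decomposition.

Our setting has an additional difficulty. The tree is unknown and may have depth $N$. Flows accumulate downwards, while heads accumulate upwards and depend on the flows. Rounding at every zone would require precision about $\varepsilon/N$, which leaves too many types to count. We avoid this by combining heavy paths (Sleator and Tarjan 1983) with parallel prefix computation (Ladner and Fischer 1980). The subset recursion in Sect. 6 follows the pattern of Dreyfus and Wagner (1971).

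## 3 Problem statement and model formulation

Write $[k]=\{1,\dots,k\}$ and $[k]_0=\{0,\dots,k\}$. The graph $\mathcal G$ consists of the inlet $0$, the zones $1,\dots,N$ and all arcs $(u,v)$ with $u<v$. Zone $v$ has demand $D_v>0$, and we set $\bar D=\sum_vD_v$ and $D_{\min}=\min_vD_v$. The inlet provides the head $H_{\rm in}\ge0$, and each zone needs $H_{\min}\ge0$. After up to $K$ pump failures, a fraction $\Gamma\in(0,1]$ of each demand must still be delivered. Failed pumps are bypassed.

### 3.1 Modeling of pumps and pipes

Each type $i$ in the catalog $\mathcal C$ has a compact set $\Lambda_i\subseteq\mathbb R_+^4$ of operating points $(q,\omega,\Delta h,p)$, giving flow, speed, head and power. Head and power are polynomials of degree at most three in $(q,\omega)$, and the domain is cut out by a fixed number of linear inequalities.

A *group* consists of $m\in[M]_0$ parallel pumps of one type. For $m\ge1$ and nominal flow $q$, its cost for delivering head $\eta$ and its largest emergency head are
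$$c_{i,m}(q,\eta)=\inf\{mC_i^{\rm pu}+mC^{\rm en}p:\ (q/m,\omega,\Delta h,p)\in\Lambda_i,\ \Delta h\ge\eta\},$$
$$e_{i,m}(q)=\max\big(\{0\}\cup\{\Delta h:\ (\Gamma q/j,\omega,\Delta h,p)\in\Lambda_i,\ j\in[m]\}\big).$$
Here $C_i^{\rm pu}\ge 0$ is the pump price and $C^{\rm en}\ge0$ weights the power. Let $c_{i,0}(q,0)=0$, $c_{i,0}(q,\eta)=\infty$ for $\eta>0$, and $e_{i,m}=0$ for $m\le0$. Then $c_{i,m}$ is nondecreasing in $\eta$, and $e_{i,m}$ is nondecreasing in $m$. We need neither convexity nor monotonicity in $q$.

Running times count arithmetic operations, comparisons, and evaluations of infima and suprema of these functions over flow intervals. Each evaluation is a semialgebraic problem in a fixed number of variables and can be solved in polynomial time (Renegar 1992).

Arc $a$ has length $L_a\ge0$. A pipe of diameter $d\in\mathcal D$ on $a$ costs $C_{a,d}\ge0$ and has capacity $Q_d^{\rm dia}$. At flow $q$ it loses the head $L_a(1+\varphi_dq^2)$, where $\varphi_d\ge0$ accounts for friction. An instance is *vertical* if there are heights $0=Z_0\le\dots\le Z_N$ and prices $\gamma_d\ge 0$ with
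$$L_{(u,v)}=Z_v-Z_u,\qquad C_{a,d}=\gamma_dL_a .$$

### 3.2 Optimization model

A *design* consists of a spanning arborescence $T$ of $\mathcal G$ rooted at $0$ and a diameter $d_a$ for each arc $a\in T$. For each $a\in T$ and $i\in\mathcal C$, it also specifies a group size $m_{a,i}\in[M]_0$ and a head $\eta_{a,i}\ge0$. The groups on an arc work in series.

Let $\mathcal P_v$ be the path from $0$ to $v$, and let $Q_a=\sum_{v:\,a\in\mathcal P_v}D_v$. The set $\mathcal Z$ of failure scenarios consists of the nonnegative integer vectors $(z_{a,i})$ with sum at most $K$. The *cost* of the design is
$$\sum_{a\in T}\Big(C_{a,d_a}+\sum_{i\in\mathcal C}c_{i,m_{a,i}}(Q_a,\eta_{a,i})\Big).$$
The design is *feasible* if its cost is finite and, for all $a\in T$, $v\in[N]$ and $z\in\mathcal Z$,
$$Q_a\le Q^{\rm dia}_{d_a},\tag{1}$$
$$H_{\rm in}+\sum_{a\in\mathcal P_v}\sum_i\eta_{a,i}\ \ge\ H_{\min}+\sum_{a\in\mathcal P_v}L_a(1+\varphi_{d_a}Q_a^2),\tag{2}$$
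$$H_{\rm in}+\sum_{a\in\mathcal P_v}\sum_ie_{i,m_{a,i}-z_{a,i}}(Q_a)\ \ge\ H_{\min}+\sum_{a\in\mathcal P_v}L_a(1+\Gamma^2\varphi_{d_a}Q_a^2).\tag{3}$$
By Lemmas 1 and 4 of Altherr et al. (2019), minimizing the cost over feasible designs is their $K$-resilient design problem. Their problem without failures is the case $K=0$, $\Gamma=1$.

The *width* of a design is the maximum over $v$ of the number of arcs $(u,u')\in T$ with $u<v\le u'$. Let $\mathrm{opt}_W$ be the optimal value over designs of width at most $W$. The unrestricted optimum is $\mathrm{opt}=\mathrm{opt}_N$.

### 3.3 Tolerances and parameters

Let $\varepsilon\in(0,1]$ and $\lambda=1+\varepsilon$. We consider two relaxations.

- The *head tolerance* multiplies the left-hand sides of (2) and (3) by $\lambda$.
- The *flow tolerance* evaluates each component at the most favorable flow in $[Q_a/\lambda,\lambda Q_a]$. Thus $c_{i,m}$ is replaced by its infimum and $e_{i,m}$ by its supremum over this interval. In (1) and in the friction terms, $Q_a$ is replaced by $Q_a/\lambda$.

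A design that is feasible under both relaxations is *$\varepsilon$-feasible*, and its relaxed cost is its *$\varepsilon$-cost*. If the head tolerance alone suffices, the design is *$\varepsilon$-feasible with exact flows*. The number $K$ is never relaxed.

Let $\bar L$ be the length of a longest path in $\mathcal G$. The right-hand sides of (2) and (3) lie between
$$R_{\min}=H_{\min}+\min_vL_{(0,v)}\quad\text{and}\quad R_{\max}=H_{\min}+\bar L\,(1+\bar D^2\max_d\varphi_d).$$
We assume throughout that $R_{\min}>0$ and put
$$n=N+|\mathcal C|+|\mathcal D|+M,\qquad h=\lceil\log_2n\rceil,\qquad \rho=\max\{R_{\max}/R_{\min},\ \bar D/D_{\min}\}.$$
If a fixed building is divided into $N$ equal zones, as in the test set of Altherr et al., then $\rho=O(N)$.

### 3.4 Computational complexity

We first determine which guarantees are out of reach. The following proposition is a consequence of the two reductions of Altherr et al.

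**Proposition 1** *Consider vertical instances with $K=0$ and polynomially bounded $\rho$. If only one of the two tolerances is granted, then for every fixed $\varepsilon$ it is NP-hard to find a relaxed feasible design of relaxed cost at most $\mathrm{opt}$. If both are granted, this cannot be done in time polynomial in the input size and $1/\varepsilon$, unless P = NP.*

***Proof*** Let $\Gamma=M=1$, and let pipes be free, frictionless and of capacity $\bar D$.

Take a bin packing instance with integer sizes and polynomially bounded bin size $b$. This problem is NP-hard (Garey and Johnson 1979). The items become zones at height zero, with their sizes as demands. Set $H_{\rm in}=0$ and $H_{\min}=1$. The only pump costs $1$, needs no power, and delivers head $1$ at flows in $[0,b]$.

A packing into $k$ bins gives a design of cost $k$: connect the lowest zone of each bin to the inlet through a pump, and attach the other zones of the bin to it. Conversely, every zone needs a pump on its path, even with the head tolerance. Grouping the zones by their first pump gives a packing, provided that every pump carries at most $b$. This holds for exact flows. By integrality, it also holds under the flow tolerance if $\varepsilon<1/b$.

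For the flow tolerance alone, take one zone and one pump type per item of a knapsack instance. The price of a pump is the item's weight, and its head is the item's profit at every relevant flow. The required head is the target profit. The flow tolerance has no effect on this instance. □

**Proposition 2** *Assume the Exponential Time Hypothesis. For arbitrary pipe costs, no algorithm finds an $\varepsilon$-feasible design of $\varepsilon$-cost at most $\mathrm{opt}$ in time $2^{o(N)}$, even for $K=0$, $\varepsilon=1/2$, unit demands and $n,\rho=O(N)$.*

***Proof*** Under the hypothesis, vertex cover in a graph $(V,E)$ cannot be solved in time $2^{o(|V|+|E|)}$ (Impagliazzo et al. 2001). Create a zone at height $0$ for each vertex and a zone at height $1$ for each edge, with height differences as lengths. The arcs $(0,u)$ for $u\in V$ and $(u,e)$ for $u\in e\in E$ are free. All other arcs cost $N+1$. Pipes are frictionless and have capacity $N$. Let $H_{\rm in}=H_{\min}=\Gamma=M=1$. The only pump costs $1$, needs no power, and delivers head $1$ at flows in $[0,2N]$.

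A vertex cover of size $k$ gives a design of cost $k$ by placing pumps on the arcs into the cover. Conversely, a design of $\varepsilon$-cost $k\le N$ uses only free arcs. Since $\lambda H_{\rm in}<2$, each edge zone has a pump on its path. The vertex zones incident with pump arcs therefore form a cover of size at most $k$. □

## 4 Rounding of pressure heads

In this section we compress (2) and (3) into one vector per zone and show that this vector may be rounded.

### 4.1 Head vectors

A *head vector* is a tuple $x=(g,f_0,\dots,f_K,r,s)\in\mathbb R_+^{K+4}$ with $f_0\ge\dots\ge f_K$. Its *gains* are the nominal pump head $g$ and the emergency heads $f_\kappa$ that remain after $\kappa$ worst-case failures. Its *losses* $r$ and $s$ refer to nominal and emergency operation.

The sum $x\oplus x'$ adds the entries $g$, $r$ and $s$, and its entry $f_\kappa$ is
$$\min_{0\le j\le\kappa}\,(f_j+f'_{\kappa-j}).$$
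This is the failure recursion of Altherr et al. (2019, Sect. 5.2). The operation is associative and commutative with neutral element $0$. In a sum of several vectors, $f_K$ is the minimum over all ways of distributing at most $K$ failures among the summands. We call $x$ *sufficient* if
$$\lambda(H_{\rm in}+g)\ge H_{\min}+r\quad\text{and}\quad\lambda(H_{\rm in}+f_K)\ge H_{\min}+s .$$

Each algorithm will fix an integer $B\ge h$ that bounds the number of nested roundings. Put
$$\delta=\frac{\varepsilon}{4B+10},\qquad\theta=1+\delta,\qquad\mu=\theta^B,\qquad\tau=\frac{\delta R_{\min}}{2n^2}.$$
Then
$$\mu^2\theta^5\le \exp(\varepsilon/2)\le\lambda\le2.\tag{4}$$

The *head grid* is $\{0\}\cup\{\tau\theta^j:j\in\mathbb N_0\}$, with roundings $\lfloor\cdot\rfloor_H$ and $\lceil\cdot\rceil_H$. For $t\ge0$,
$$t\le\theta\lfloor t\rfloor_H+\tau,\qquad\lceil t\rceil_H\le\theta t+\tau.\tag{5}$$
The term $\tau$ can be omitted if $t=0$ or $t\ge\tau$, and hence for sums of grid points. The *flow grid* is $\{0\}\cup\{D_{\min}\theta^j:j\in\mathbb N_0\}$, with upward rounding $\lceil\cdot\rceil_Q$. Both the head grid up to $n^2R_{\max}$ and the flow grid up to $2\bar D$ have at most
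$$G=O\big(\delta^{-1}\log(n\rho/\delta)\big)$$
points.

Let $\langle x\rangle$ arise from $x$ by rounding gains down and losses up. Write $x\approx_jx'$, and call $x$ a *$j$-approximation* of $x'$, if each gain of $x$ is between $\theta^{-j}$ and $1$ times that of $x'$, and each loss is between $1$ and $\theta^j$ times that of $x'$. Exponents add when such relations are chained. The operation $\oplus$ preserves $\approx_j$, because sums and minima are monotone and positively homogeneous. Hence, for grid vectors $x$ and $y$,
$$x\approx_jx',\quad y\approx_jy'\quad\Longrightarrow\quad\langle x\oplus y\rangle\approx_{j+1}x'\oplus y'.\tag{6}$$

### 4.2 Stations and pipe pieces

A *station* chooses, for every type $i$, a size $m_i\in[M]_0$ and a grid head $\eta_i\le R_{\max}$. For a flow interval $J$, its *price* is $\sum_i\inf_{q\in J}c_{i,m_i}(q,\eta_i)$. The *group vector* of type $i$ has no losses and the gains
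$$g=\eta_i,\qquad f_\kappa=\Big\lfloor\min\big\{R_{\max},\ \sup_{q\in J}e_{i,m_i-\kappa}(q)\big\}\Big\rfloor_H .$$

Fix a binary tree of height at most $h$ with leaf set $\mathcal C$. Combining the group vectors along this tree by $\langle\cdot\oplus\cdot\rangle$ gives the *station vector*. By (6), it is an $h$-approximation of their sum. For given $J$, we find a cheapest station for every station vector in time $n^{O(1)}G^{O(K+1)}$ by storing, at each node of the tree, the least price of each vector.

Pipes are cut into *pieces*, with at most $N$ pieces on any path. A piece of length $\ell$ is assigned a friction rate $\psi\ge0$. Its *piece vector* has no gains and the losses
$$r=\lceil\ell(1+\psi)\rceil_H,\qquad s=\lceil\ell(1+\Gamma^2\psi)\rceil_H .$$

Consider a design with a station on each arc $a$, evaluated on an interval $J_a$. We require
$$Q_a\in J_a\subseteq[Q_a/\lambda,\lambda Q_a],\qquad\psi\ge\varphi_{d_a}(Q_a/\lambda)^2,\qquad(\psi-\theta\varphi_{d_a}Q_a^2)\,\bar L\le\tau\tag{7}$$
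for every arc $a$ and each of its pieces. The *price* of the design is its pipe cost plus the prices of its stations. Let $X_v$ be the $\oplus$-sum of all group and piece vectors on $\mathcal P_v$.

**Lemma 1** *Assume (7), and let $x_v\approx_BX_v$ for all zones $v$.*

*(a) If the price is finite, all $x_v$ are sufficient and $Q_a\le\lambda Q_{d_a}^{\rm dia}$ on all arcs, then the design is $\varepsilon$-feasible and its $\varepsilon$-cost is at most its price. If moreover (1), $J_a=\{Q_a\}$ and $\psi\ge\varphi_{d_a}Q_a^2$ hold throughout, then it is $\varepsilon$-feasible with exact flows and its cost equals its price.*

*(b) Suppose the design arises from a feasible design by replacing every $\eta$ by $\lfloor\min\{\eta,R_{\max}\}\rfloor_H$. Then all $x_v$ are sufficient, and the price is at most the cost of the feasible design.*

*(c) A $B$-approximation of a sum of some of the group and piece vectors on $\mathcal P_v$ has no entry above $n^2R_{\max}$.*

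***Proof*** (a) If $x_v$ is sufficient, then so is $X_v$. By (7), the gains of the group vectors are at most the corresponding terms of the relaxed constraints, and the losses of the piece vectors are at least the relaxed losses. Thus the relaxed forms of (2) and (3) hold. The infimum of $c_{i,m}$ over $J_a$ is at least its infimum over $[Q_a/\lambda,\lambda Q_a]$, which bounds the $\varepsilon$-cost. Under the additional assumptions, the same comparisons hold at the exact flows.

(b) The price bound follows from $Q_a\in J_a$ and monotonicity in $\eta$.

Fix $v$. Consider, for the feasible design, either (2), or (3) for a scenario attaining the entry $f_K$ of $X_v$. Let $R\in[R_{\min},R_{\max}]$ be its right-hand side. Let $\hat g$ and $\hat r$ be the entries $g,r$ of $x_v$ in the first case and the entries $f_K,s$ in the second.

The inequality stays valid when each pump head is capped at $R_{\max}$. There are at most $N|\mathcal C|\le n^2$ such heads. By (5) and $Q_a\in J_a$,
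$$\mu\theta\,(H_{\rm in}+\hat g)\ge R-n^2\tau\ge(1-\delta/2)R\ge R/\theta .$$
A piece contributes at most $\theta\ell(1+\psi)+\tau$ to the loss, with $\Gamma^2\psi$ in place of $\psi$ in the second case. Summing over the path and using (7) gives
$$H_{\min}+\hat r\le\mu\big(\theta^2R+\theta\tau+N\tau\big)\le\mu\theta^2(R+n^2\tau)\le\mu\theta^3R.\tag{8}$$
Therefore $H_{\min}+\hat r\le\mu^2\theta^5(H_{\rm in}+\hat g)$, and (4) shows that $x_v$ is sufficient.

(c) Gains are at most $N|\mathcal C|R_{\max}$. Estimate (8) does not use feasibility, so losses are at most $2R_{\max}$. □

## 5 Dynamic programming framework

In this section the instance is vertical, and
$$B=2(h+1)^2.$$
We split the layout into paths and describe their parts by labels from a small set. Parts with equal labels are interchangeable, so the algorithm only has to count them.

### 5.1 Risers and diameter classes

A *riser decomposition* partitions the arcs of $T$ into directed paths, called *risers*. A riser with vertices $u_0<\dots<u_j$ has one *cell* at each level $u_0,u_0+1,\dots,u_j$. The cell at $u_0$ is its *start cell*, those at $u_1,\dots,u_j$ are *supply cells*, and the others are *transit cells*. A supply or transit cell at level $v$ represents the pipe piece of length $Z_v-Z_{v-1}$ below it. Each zone has exactly one supply cell, to which we assign the station of its incoming arc.

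A riser starting at the inlet has *rank* $0$. A riser starting at a zone $v$ has rank one more than the riser containing the supply cell of $v$.

Every tree has a decomposition with ranks at most $h$. To obtain one, continue the incoming riser at each zone into a child with a largest subtree, and start new risers towards the other children. The subtree fed by a new riser is at most half as large as the subtree fed by the riser it leaves. Hence all ranks are at most $\log_2N$.

Next we group the diameters. Let
$$\tilde\varphi_d=\lceil\varphi_d\bar D^2Z_N\rceil_H\big/(\bar D^2Z_N).$$
If $Z_N=0$, friction plays no role and we take $\varphi_d=\tilde\varphi_d=0$. A diameter $d$ *admits* the flow $q$ if $q\le\mu Q_d^{\rm dia}$. Two diameters are in the same *class* if they have the same $\tilde\varphi$ and admit the same grid flows up to $2\bar D$. There are at most $G^2$ classes.

### 5.2 Labels

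Fix a binary tree $\mathcal B$ of height at most $h$ by repeatedly halving the interval $[N]_0$ down to single levels. For each interval $I\in\mathcal B$ containing one of its cells, a riser receives a *label*
$$(\sigma^-,\sigma^+,x,y,q,w).$$
The entry $\sigma^-$ records the rank of the riser and the class of its pipe between the levels $\min I-1$ and $\min I$. It equals $\emptyset$ if the riser has no pipe there. The entry $\sigma^+$ does the same for the levels $\max I$ and $\max I+1$.

The grid vectors $x$ and $y$ estimate the head contributions of the riser's cells below $I$ and inside $I$. The grid flows $q$ and $w$ estimate the water withdrawn from the riser above $I$ and inside $I$. The label of a cell is the label at the corresponding leaf. Labels obey five rules.

**(R1)** If only one child of $I$ contains cells of the riser, then the labels at $I$ and at this child agree.

**(R2)** If both children do, then for some $\sigma\ne\emptyset$ the labels have the form
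$$\begin{array}{ll}\text{lower child:}&(\sigma^-,\ \sigma,\ x,\ y',\ \lceil q+w''\rceil_Q,\ w'),\\[2pt]\text{upper child:}&(\sigma,\ \sigma^+,\ \langle x\oplus y'\rangle,\ y'',\ q,\ w''),\\[2pt] I:&(\sigma^-,\ \sigma^+,\ x,\ \langle y'\oplus y''\rangle,\ q,\ \lceil w'+w''\rceil_Q).\end{array}$$

**(R3)** A cell with $\sigma^-=\emptyset$ has $x=0$. A cell with $\sigma^+=\emptyset$ has $q=0$.

**(R4)** The supply cell of $v$ has $w=\lceil D_v+\sum q\rceil_Q$, where the sum runs over the start cells at level $v$. All other cells have $w=0$.

**(R5)** For a supply or transit cell, let $\hat q=\lceil q+w\rceil_Q$. Let $\pi$ be its piece vector for $\psi=\tilde\varphi\,(\hat q/\mu)^2$, with $\tilde\varphi$ taken from the class in $\sigma^-$.

- A transit cell has $y=\pi$.
- The supply cell of $v$ has $y=\langle\pi\oplus b\rangle$, where $b$ is the vector of its station for $J=[\hat q/\mu,\hat q]$. For this cell we put $x_v=\langle x\oplus y\rangle$.
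- A start cell at level $v$ has $y=x_v$, where $x_0=0$.

The next lemma shows that rounding errors are nested only $O(\log^2n)$ times, whatever the depth of the layout.

**Lemma 2** *Let a tree, a riser decomposition with ranks at most $h$, and a diameter and a station for each arc be given. Exactly one system of labels satisfies (R1)–(R5), and it depends on the diameters only through their classes. It has the following properties.*

*(a) Every supply or transit cell on an arc $a$ has $Q_a\le\hat q\le\mu Q_a$, and (7) holds.*

*(b) Every zone has $x_v\approx_BX_v$.*

*(c) All head entries are at most $n^2R_{\max}$, and all flow entries are at most $2\bar D$.*

***Proof*** First consider one riser, and suppose that the values $y$ of its cells are known. Rules (R1) and (R2) determine $y$ from the leaves of $\mathcal B$ to the root. The entry $x$ passes unchanged to the child containing the lowest cell, so (R3) is equivalent to $x=0$ at the root. The rules then determine $x$ from the root to the leaves.

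By (6) and induction, $y$ at an interval of height $j$ is a $j$-approximation of the sum of the cell values in that interval. Likewise, $x$ at an interval of depth $j$ is an $(h+j)$-approximation of the sum of the cell values below it. Indeed, a step to a child either leaves $x$ unchanged or replaces it by $\langle x\oplus y'\rangle$, where $y'$ is an $h$-approximation. Thus all entries $x$ and $y$ of the riser are $2h$-approximations of the respective sums of cell values.

The same argument with the levels reversed applies to flows. The cell values $w$ determine all entries $q$ and $w$ of the riser, and these overestimate the respective sums by a factor of at most $\theta^{2h}$.

We now determine the flow entries in order of decreasing rank. The true withdrawal at the supply cell of $v$ is $D_v$ plus the flows into the risers starting at $v$. The true flow in a piece is the sum of the withdrawals from its riser at and above its cell. Suppose that the flow entries of rank $k+1$ overestimate their true values by at most $\theta^j$. By (R4), the cell values of rank $k$ do so by at most $\theta^{j+1}$. All flow entries of rank $k$ then do so by at most $\theta^{j+2h+1}$.

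There are at most $h+1$ ranks, and $\hat q$ involves one further rounding. The total exponent is at most $(h+1)(2h+1)+1\le B$. This proves the bounds on $\hat q$ and shows that flow entries are at most $\mu\bar D\le2\bar D$. Condition (7) follows from $Q_a/\mu\le\hat q/\mu\le Q_a\le\bar D$, from $\mu\le\lambda$, and from (5) applied to $\tilde\varphi_d$.

Finally, we determine the head entries in order of increasing rank. The values $y$ of supply and transit cells are now fixed. Each is an $(h+1)$-approximation of the sum of the piece and group vectors of its cell. Suppose that a riser starts at $u$ and that $x_u\approx_jX_u$ with $j\ge h+1$. By the first part of the proof and (6), every zone $v$ supplied by this riser has $x_v\approx_{j+2h+1}X_v$.

Starting from $x_0=X_0=0$, the exponent never exceeds
$$(h+1)+(h+1)(2h+1)=B.$$
This proves (b). It also shows that each $x$ and $y$ is a $B$-approximation of a sum of vectors on one path, so Lemma 1(c) completes the proof. □

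A *plan* consists of a tree, a riser decomposition with ranks at most $h$, a class and a station for each arc, and the resulting labels. It is *valid* if its width is at most $W$, the class of every piece admits its $\hat q$, and all $x_v$ are sufficient. Its *price* is computed with the cheapest diameter of each class.

**Lemma 3** *A valid plan of finite price yields an $\varepsilon$-feasible design of width at most $W$ whose $\varepsilon$-cost is at most this price. Every feasible design of width at most $W$ yields a valid plan whose price is at most the cost of the design.*

***Proof*** Given a valid plan, choose the cheapest diameter of each class. Then $Q_a\le\hat q\le\mu Q_{d_a}^{\rm dia}$, and the first claim follows from Lemmas 2 and 1(a).

Given a feasible design, round its heads as in Lemma 1(b), decompose it as in Sect. 5.1, and take the labels of Lemma 2. We have $\hat q\le\mu Q_a\le\mu Q_{d_a}^{\rm dia}$, so all flows are admitted. By Lemma 1(b), all $x_v$ are sufficient and the price is at most the original cost. Passing to the cheapest diameter of each class changes no label and does not raise the price. □

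### 5.3 Computing a cheapest plan

From now on we allow only labels with ranks at most $h$ and entries within the bounds of Lemma 2(c). Their number is at most
$$\big((h+1)G^2+1\big)^2\,G^{2(K+4)+2}=(\log(n\rho)/\varepsilon)^{O(K+1)}.\tag{9}$$

A *configuration* at level $v$ is a multiset of labels, each marked as a start, supply or transit cell, together with a station if $v\ge1$. It must meet the following conditions.

- Level $0$ has only start cells, all of rank $0$. Every other level has exactly one supply cell.
- A transit cell has $\sigma^-=\sigma^+\ne\emptyset$.
- A supply cell has $\sigma^-\ne\emptyset$, and its $\sigma^+$ is $\emptyset$ or has the same rank.
- A start cell has $\sigma^-=\emptyset\ne\sigma^+$. If $v\ge1$, its rank is one more than that of the supply cell.
- At most $W$ cells have $\sigma^-\ne\emptyset$, and at most $W$ have $\sigma^+\ne\emptyset$.
- Rules (R3)–(R5) hold, all flows $\hat q$ are admitted, and $x_v$ is sufficient if $v\ge1$.

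The price of a configuration is that of its pieces and its station.

A *fragment* on a leaf of $\mathcal B$ is a configuration, and its *segments* are its cells. A fragment on an inner interval consists of fragments on the two children and a bijection between the lower segments with $\sigma^+\ne\emptyset$ and the upper segments with $\sigma^-\ne\emptyset$. Matched labels must have the form of the first two lines of (R2). Matched segments are concatenated and receive the label in the third line. All other segments keep their labels, and prices are added.

The *signature* of a fragment is the multiset of the labels of its segments, omitting those with $\sigma^-=\sigma^+=\emptyset$.

**Theorem 1** *Let a vertical instance, $W\in[N]$ and $\varepsilon\in(0,1]$ be given. A deterministic algorithm either returns an $\varepsilon$-feasible design of width at most $W$ and $\varepsilon$-cost at most $\mathrm{opt}_W$, or correctly reports that $\mathrm{opt}_W=\infty$. Its running time is*
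$$n^{O(1)}\min\{(W+1)^{\Theta},\ \Theta^{W}\},\qquad\Theta=(\log(n\rho)/\varepsilon)^{O(K+1)}.$$
*In particular, without a width restriction the time is $2^{(\log(n\rho)/\varepsilon)^{O(K+1)}}$.*

***Proof*** We first show that valid plans correspond to fragments on the root with empty signature, at equal price. A valid plan gives such a fragment by restricting its risers to the intervals of $\mathcal B$.

Conversely, take such a fragment. Every segment occupies consecutive levels, begins with a start cell and ends with a supply cell. Join each supply cell to the preceding supply or start cell of its segment. Each zone receives exactly one arc from a lower level, so these arcs form a spanning arborescence whose risers are the segments. Consecutive cells agree on their common entry $\sigma$. Hence the class is constant along each arc, and the stored ranks are the true ranks. The labeling rules, the width bound and the validity tests hold by construction.

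Let $A(I,\Sigma)$ be the least price of a fragment on $I$ with signature $\Sigma$. At a leaf, we enumerate all multisets of at most $2W$ marked labels and all station vectors, and use the cheapest stations from Sect. 4.2.

At an inner interval, define an *item* to be one of the following:

- a lower label with $\sigma^-\ne\emptyset=\sigma^+$;
- an upper label with $\sigma^-=\emptyset\ne\sigma^+$;
- a pair of labels that may be matched by (R2).

A fragment on $I$ determines a multiset of items. It contains at most $W$ items of each kind, since these correspond to pipes crossing the bottom, the top and the middle of $I$, respectively. The multiset determines the signatures $\Sigma'$ and $\Sigma''$ on the children $I'$ and $I''$, and the signature $\Sigma$ on $I$.

Moreover, *any* two fragments with signatures $\Sigma'$ and $\Sigma''$ can be joined according to this multiset, because the matching condition involves only labels. Therefore
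$$A(I,\Sigma)=\min\{A(I',\Sigma')+A(I'',\Sigma'')\},$$
where the minimum runs over all item multisets that produce $\Sigma$. We evaluate this recursion from the leaves to the root. If $A([N]_0,\emptyset)$ is finite, tracing back gives a cheapest valid plan. Otherwise we report infeasibility. Both answers are correct by Lemma 3.

Let $t$ bound the numbers of distinct items and marked labels. By (9), we may take $t=(\log(n\rho)/\varepsilon)^{O(K+1)}$. At each of the $2N+1$ intervals we enumerate at most
$$\binom{3W+t}{t}\le\min\{(3W+1)^t,\ (t+1)^{3W}\}$$
multisets, and each takes time polynomial in $n$ and $t$. Choosing $\Theta$ as a suitable constant power of $t$ gives the stated bound. The last claim is the case $W=N$. □

For rational data, $\log\rho$ is polynomial in the encoding length. For fixed $K$ and $W$, the running time is therefore polynomial in the input size and $1/\varepsilon$, with no assumption on $\rho$.

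### 5.4 Designs with a safety margin

The tolerances can be moved from the output to the designs it is compared with. Call a design *$\varepsilon$-safe* if it is feasible when all changes of Sect. 3.3 are made in the unfavorable direction. That is, we take suprema of $c_{i,m}$ and infima of $e_{i,m}$, use $\lambda Q_a$ for the pipes, and divide the left-hand sides of (2) and (3) by $\lambda$. Call the resulting cost its *safe cost*.

**Corollary 1** *For a vertical instance, within the time bound of Theorem 1, one can compute a feasible design of width at most $W$ whose true cost is at most the safe cost of every $\varepsilon$-safe design of width at most $W$, or correctly report that no such safe design exists.*

***Proof*** Let $J(q)=[q/\lambda,\lambda q]$. Apply Theorem 1 to the data
$$c'_{i,m}(q,\eta)=\sup_{q'\in J(q)}c_{i,m}(q',\lambda\eta),\qquad e'_{i,m}(q)=\frac1\lambda\inf_{q'\in J(q)}e_{i,m}(q'),$$
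with capacities $Q_d^{\rm dia}/\lambda$, friction coefficients $\lambda^2\varphi_d$ and inlet head $H_{\rm in}/\lambda$. The proof of the theorem uses only the monotonicity and evaluation properties of Sect. 3.1, which these functions inherit. The spread $\rho$ grows by a factor of at most $4$.

The feasible designs of the new instance are the $\varepsilon$-safe designs with all $\eta$ divided by $\lambda$, and their cost is the safe cost. Since $q'\in J(q)$ implies $q\in J(q')$,
$$\inf_{q'\in J(q)}c'_{i,m}(q',\eta)\ge c_{i,m}(q,\lambda\eta),\qquad\lambda\sup_{q'\in J(q)}e'_{i,m}(q')\le e_{i,m}(q).$$
The tolerances exactly cancel the changes to the pipes and to $H_{\rm in}$. Multiplying all $\eta$ in the output by $\lambda$ thus gives a design that satisfies (1)–(3) and meets the cost bound. □

## 6 Finding designs with exact volume flows

By Proposition 1, the problem remains NP-hard when flows are exact. The enumeration of all layouts can nevertheless be avoided.

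**Theorem 2** *Let $\varepsilon\in(0,1]$. One can compute an $\varepsilon$-feasible design with exact flows and cost at most $\mathrm{opt}$, or correctly report infeasibility, in time*

*(a) $3^N\,(n\log(2\rho)/\varepsilon)^{O(K+1)}$ for arbitrary instances;*

*(b) $2^{N^{3/4}(\log(n\rho)/\varepsilon)^{O(K+1)}}$ for vertical instances with equal demands.*

***Proof*** (a) Set $B=N+h+1$. Treat every arc $a$ as one piece, with $J_a=\{Q_a\}$ and $\psi=\varphi_{d_a}Q_a^2$. Let $x_0=0$. For an arc $(u,v)$ with piece vector $\pi$ and station vector $b$, let
$$x_v=\big\langle x_u\oplus\langle\pi\oplus b\rangle\big\rangle.\tag{10}$$
By (6), $x_v\approx_BX_v$. By Lemma 1, it suffices to minimize the price over all designs that satisfy (1) and whose vectors $x_v$ are sufficient. Vectors with an entry above $n^2R_{\max}$ can be discarded.

For $S\subseteq\{u+1,\dots,N\}$, let $F(u,S,x)$ be the least price of such a design on $S\cup\{u\}$, rooted at $u$ and started with $x_u=x$. Then $F(u,\emptyset,x)=0$. If $S\ne\emptyset$, the zone $v=\min S$ must be a child of $u$. The vertex set $S'$ of its subtree determines the flow on $(u,v)$. Hence
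$$F(u,S,x)=\min\big\{C_{(u,v),d}+\mathrm{price}(b)+F(v,S'\setminus\{v\},x_v)+F(u,S\setminus S',x)\big\}.$$
The minimum runs over $v\in S'\subseteq S$, over diameters $d$ that can carry the demand of $S'$, and over station vectors $b$ for which (10) is sufficient. Here $\mathrm{price}(b)$ is the least price of a station with vector $b$ at this flow.

There are at most $(N+1)3^N$ triples $(u,S,S')$, and each takes time $n^{O(1)}G^{O(K+1)}$. Since $G=(n\log(2\rho)/\varepsilon)^{O(1)}$, we obtain $F(0,[N],0)$ in the stated time.

(b) Use the algorithm of Sect. 5 with $W=N$ and three changes. First, flow entries are multiples of the common demand in $[0,\bar D]$ and are never rounded. Second, (R5) uses $J=\{\hat q\}$ and $\psi=\tilde\varphi\,\hat q^2$. Third, classes are defined by $\tilde\varphi$ alone. A cell pays for the cheapest diameter of its class with capacity at least $\hat q$, and it is forbidden if there is none.

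The proof of Lemma 2 now gives $\hat q=Q_a$. All cells of an arc therefore select the same diameter, with ties broken in a fixed way. The analysis of the heads is unchanged. By Lemma 1, including the second part of (a), a cheapest valid plan gives the required design.

It remains to count multisets. Define the *size* of a label as $q+w$ divided by the common demand, and the size of a matched pair as the size of its concatenation. In a plan, a size is at most the number of zones fed through the first arc of the riser. Risers of equal rank feed disjoint sets of zones. Every multiset that arises from a plan thus has total size at most $(h+1)N$, and we enumerate only such multisets.

An item or marked label of size at most $j$ is determined by at most three integers in $[j]_0$ and by one of $t'=(\log(n\rho)/\varepsilon)^{O(K+1)}$ choices for its remaining entries. For elements of size at most $N^{1/4}$, we list multiplicities, each at most $3N$. There are at most $(h+1)N^{3/4}$ larger elements, which we list individually. The number of multisets is therefore at most
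$$(3N+1)^{(N^{1/4}+1)^3t'}\cdot\big(1+(N+1)^3t'\big)^{(h+1)N^{3/4}},$$
which gives the stated bound. □

**Corollary 2** *Suppose that the pumps have fixed speed, so that each flow admits at most one operating point. Suppose also that $H_{\rm in}$, the delivered pump heads and the right-hand sides of (2) and (3) are integers for all designs. Then an optimal feasible design can be computed, or infeasibility detected, in time $3^N(nR_{\max}\log(2\rho))^{O(K+1)}$.*

***Proof*** Apply Theorem 2(a) with $\varepsilon=1/R_{\max}$. Raise each $\eta$ to the head actually delivered, which does not change the cost. For integers $0\le S<R\le R_{\max}$ we have $\lambda S<S+1\le R$. Hence the relaxed constraints imply the exact ones. □

## 7 Conclusion

For a fixed number of failures and a fixed tolerance on flows and heads, resilient vertical networks with quasi-polynomial spread can be designed in quasi-polynomial time at no more than the optimal cost. The reason is that all flows and heads of a layout can be evaluated with $O(\log^2n)$ nested roundings. The parts of a design then fall into so few types that it suffices to count them. With the head tolerance alone, the factorial number of layouts gives way to a single-exponential bound, and to a subexponential one for such vertical instances with equal demands.

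These are worst-case bounds with large exponents, and we have not compared the algorithms with branch-and-bound in practice. Two questions remain open. The first is whether Theorem 1 can be made polynomial for fixed $K$ and $\varepsilon$, polynomial spread and unbounded width. The second is whether a quasi-polynomial scheme exists when $K$ is part of the input.
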